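# The partial transpose of random states, the Wigner semicircle and Lindeberg's exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the shifted semicircle law for the partial transpose $\rho_{12}^{T_2}$ of a random tripartite pure state, real or complex. When the dimensions $N_1,N_2,N_3$ all grow, with $N_1$ and $N_2$ of the same order, one comparison with the Gaussian ensembles yields the density of states, the average log-negativity, and the transition from negative to positive partial transpose across $N_3=4N_1N_2$. No partitions, permutations or diagrams are counted. The state is cut into independent slices, which the partial transpose makes small while leaving their covariance unchanged. One further inequality extends the first two results to $N_1\le N_2\ll N_1N_3$ with $N_1N_2$ large, and the transition to this range under a logarithmic side condition. The same slices give the exact average third moment in all dimensions. Fluctuations at the critical dimension are not treated.

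## I. Introduction

A large random pure state is almost maximally entangled across a given bipartition [1]. The situation is richer when the state has three parts and one is discarded. The entanglement left between the other two then depends sharply on the size of the discarded part.

Let $\psi$ be uniformly distributed on the unit sphere of $\mathbb F^{N_1}\otimes\mathbb F^{N_2}\otimes\mathbb F^{N_3}$, where $\mathbb F=\mathbb R$ or $\mathbb C$. The reduced state $\rho_{12}$ of the first two parts has the partial transpose (PT)

$$
(\rho_{12}^{T_2})_{ia,jb}=\sum_k\psi_{ibk}\,\overline{\psi}_{jak}.
$$

The state is called PPT if this matrix is positive semidefinite. Otherwise it is NPT, and is entangled [2]. The entanglement is measured by the log-negativity $E_{LN}=\log\|\rho_{12}^{T_2}\|_1$ [3].

Transposing either subsystem gives the same spectrum, so one may take $N_1\le N_2$. Put

$$
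N=N_1N_2,\qquad M=NN_3,\qquad \tilde R=2\sqrt{\frac{N}{N_3}},\qquad r=\frac{N_2}{\sqrt M}=\sqrt{\frac{N_2}{N_1N_3}},
$$

and define $H$ by

$$
H=\sqrt M\Big(\rho_{12}^{T_2}-\frac IN\Big),\qquad\text{so that}\qquad N\rho_{12}^{T_2}=I+\frac{\tilde R}{2}H. \tag{1}
$$

Below, $\langle\cdot\rangle$ is the ensemble average, $\tau=N^{-1}\mathrm{tr}$, and $d\sigma=(2\pi)^{-1}\sqrt{4-x^2}\,dx$ on $[-2,2]$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Bhosale, Tomsovic and Lakshminarayan [4] modeled $H$ by a matrix from the Gaussian unitary or orthogonal ensemble (GUE or GOE), for large subsystems of comparable size. From this model they obtained a semicircle of radius $\tilde R$ centered at $1$ for $N\rho_{12}^{T_2}$, a formula for the log-negativity, and a transition at $\tilde R=1$. These conclusions are proved here in the following form.

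**Theorem.** *Consider real or complex states along any sequence of dimensions with $N\to\infty$ and $r\to0$.*

*(a) Semicircle law. Fix $\epsilon>0$. Far enough along the sequence, every 1-Lipschitz function $f$ satisfies*

$$
\mathrm{Prob}\Big(\Big|\tau f(H)-\int f\,d\sigma\Big|>\epsilon\Big)\le 2e^{-cN\epsilon^2}.
$$

*(b) Log-negativity. One has $\langle|E_{LN}-\log\Lambda(\tilde R)|\rangle\to0$, where $\Lambda(R)=1$ for $R\le1$ and*

$$
\Lambda(R)=\frac2\pi\sin^{-1}\frac1R+\frac{2(1+2R^2)}{3\pi R}\sqrt{1-\frac1{R^2}}\qquad (R>1). \tag{2}
$$

*(c) Extreme eigenvalues. Suppose also that $r\log^2N\to0$. For fixed $\epsilon,p>0$, the smallest and largest eigenvalues of $H$ lie within $\epsilon$ of $-2$ and $2$ respectively, with probability $1-O(N^{-p})$.*

*(d) Transition. If $\liminf\tilde R>1$, the state is NPT with probability tending to one. If $\limsup\tilde R<1$ and $r\log^2N\to0$, it is PPT with probability tending to one.*

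In the regime of [4] the ratio $N_2/N_1$ is bounded. Then $r\to0$ just means $N_3\to\infty$, and the logarithmic condition in (d) holds automatically.

The semicircle was observed numerically in [5]. Aubrun [6] proved it, along with the convergence of the extreme eigenvalues, for $N_1=N_2$ and $N_3$ proportional to $N$. His moment method uses non-crossing partitions, a separate variance calculation and a finer count for the extremes. The shortest complete proof known to us is that of Fukuda and Śniady [7], for complex states with $N_1\to\infty$ and $N/N_3$ convergent. They write the moments as sums over permutations and identify the leading terms through geodesics in the symmetric group. For the extremes they bound the number of permutations of each genus, assuming $\log N_2=o(N_1^{1/6})$. In their setting $\log N_2=o(N_1^{1/2})$ suffices for part (c). A different law appears if $N_1$ stays fixed and $N_3$ is proportional to $N_2$ [8]. A diagrammatic treatment is given in [9] and a recent review in [10].

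The present proof replaces all of this counting by one second-order expansion, which handles the bulk and the extremes, real and complex, together. The technique is Lindeberg's exchange, brought to random matrices by Chatterjee [11]. Two works are closest in method. Chen *et al.* [12] compare sums of random Pauli strings with the GUE by exchanging summands. Tropp [13] exchanges summands in a trace exponential and obtains one-sided bounds from Stahl's theorem. General universality theorems for independent sums are proved in [14,15]. None of these results is assumed here. What is added is the observation that the PT reduces the problem to an elementary instance of the exchange, which can be proved in a few lines.

Section II recalls some textbook facts, establishes the comparison with the Gaussian model and deduces (a). Section III deduces (b)–(d). The main text is complete as it stands for bounded $N_2/N_1$, and Appendix A supplies the one extra estimate needed otherwise. Appendix B rederives the exact third moment found in [4].

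## II. Spectral properties of the partial transpose

### A. On Gaussian matrices and concentration

Let $\alpha=1$ in the complex case and $\alpha=2$ in the real case. A standard Gaussian entry has mean zero and mean square modulus one, and is circularly symmetric if complex. Hermitian matrices are taken over $\mathbb F$. The GUE or GOE matrix $G$ is the centered Gaussian Hermitian $N\times N$ matrix with

$$
\mathrm{Var}\,\mathrm{tr}(AG)=\frac{\alpha}{N}\,\mathrm{tr}A^2\qquad\text{for all Hermitian }A. \tag{3}
$$

The following classical facts are used. None involves a partial transpose.

1. The mean eigenvalue distribution of $G$ tends weakly to $\sigma$, and $\langle\|G\|\rangle\to2$. A standard Gaussian $N_1\times N_2$ matrix $X$ has $\langle\|X\|\rangle\le C\sqrt{N_2}$ [16,17].

2. An $L$-Lipschitz function $F$ of a real standard Gaussian vector satisfies $\langle e^{tF}\rangle\le e^{t\langle F\rangle+t^2L^2/2}$ [18]. An $L$-Lipschitz function on the unit sphere of $\mathbb F^M$ deviates from its mean by more than $x$ with probability at most $2e^{-cMx^2/L^2}$ (Lévy's lemma [17]).

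3. Schatten norms obey Hölder's inequality, and $A\mapsto\mathrm{tr}\,e^A$ is convex on Hermitian matrices. For Hermitian $A,B$ and 1-Lipschitz $f$, the Hoffman–Wielandt inequality [19] gives

$$
|\tau f(A)-\tau f(B)|\le N^{-1/2}\|A-B\|_2. \tag{4}
$$

As functions of the underlying standard Gaussians, $\|X\|$ is 1-Lipschitz and $\|G\|$ is $\sqrt{\alpha/N}$-Lipschitz. Hence $\|X\|/\sqrt{N_2}$ and $\|G\|$ have Gaussian tails, uniformly in the dimensions, and

$$
\langle e^{t\|G\|}\rangle\le\exp\big(t\langle\|G\|\rangle+t^2/N\big). \tag{5}
$$

### B. Effect of PT on one slice

Write $\psi=g/|g|$, with $g$ a standard Gaussian vector in $\mathbb F^M$. The variable $w=|g|^2$ is independent of $\psi$ and has the gamma moments

$$
\langle w^p\rangle=M(M+\alpha)\cdots\big(M+(p-1)\alpha\big). \tag{6}
$$

Fixing the third index cuts $g$ into independent slices $g_1,\dots,g_{N_3}\in\mathbb F^{N_1}\otimes\mathbb F^{N_2}$. Define

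$$
Q_k=(g_kg_k^\dagger)^{T_2},\qquad Y_k=\frac{Q_k-I}{\sqrt M},\qquad K=\sum_{k=1}^{N_3}Y_k.
$$

Since $\sum_kQ_k=w\rho_{12}^{T_2}$,

$$
K=H+\frac{w-M}{\sqrt M}\,\rho_{12}^{T_2}. \tag{7}
$$

The Gaussian matrix can be sliced too. Write $G=\sum_kZ_k$, where $Z_k=G_k/\sqrt{N_3}$ and the $G_k$ are independent GUE or GOE matrices, independent also of $g$. The proof rests on two properties of these summands.

*The matrices $Y_k$ and $Z_k$ have the same mean and covariance.* Both are centered, as $\langle Q_k\rangle=I$. For Hermitian $A$ one has $\mathrm{tr}(AQ_k)=g_k^\dagger A^{T_2}g_k$. Diagonalizing $A^{T_2}$ shows that this has variance $\alpha\|A^{T_2}\|_2^2$. The PT only permutes matrix elements, so $\|A^{T_2}\|_2=\|A\|_2$. By Eq. (3),

$$
\mathrm{Var}\,\mathrm{tr}(AY_k)=\frac{\alpha}{M}\,\mathrm{tr}A^2=\mathrm{Var}\,\mathrm{tr}(AZ_k). \tag{8}
$$

The same isometry motivates the model of [4] and underlies the known invariance of the GUE under PT (see, for example, [20]).

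*Both have norm of order at most $r$.* Regard $g_k$ as an $N_1\times N_2$ matrix $X$. Then $(Q_k)_{ia,jb}=X_{ib}\overline X_{ja}$, so $Q_k$ acts on $N_1\times N_2$ matrices by $B\mapsto XB^{\mathsf T}\overline X$. Thus $\|Q_k\|\le\|X\|^2$. Using also $r\sqrt{N_3}\ge1$,

$$
\frac{\|Y_k\|}{r}\le\frac{\|X\|^2+1}{N_2},\qquad \frac{\|Z_k\|}{r}\le\|G_k\|.
$$

The Gaussian tails noted above give an absolute constant $c_0>0$ such that

$$
\big\langle e^{4c_0\|Y_k\|/r}\big\rangle\le C,\qquad \big\langle e^{4c_0\|Z_k\|/r}\big\rangle\le C. \tag{9}
$$

This is where the PT matters. It lowers the norm of $g_kg_k^\dagger$ from order $N_1N_2$ to order $N_2$. Without it, each summand would have norm of order one near the transition.

### C. Comparison with the Gaussian model

**Lemma.** *For real $t$ with $|t|\le c_0/r$,*

$$
\big|\log\langle\mathrm{tr}\,e^{tK}\rangle-\log\langle\mathrm{tr}\,e^{tG}\rangle\big|\le Cr|t|^3. \tag{10}
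$$

The argument below gives this with an additional factor $N_2/N_1$, which is harmless for subsystems of the same order. Appendix A removes the factor.

*Proof.* The summands are exchanged one at a time. At step $k$ put

$$
S=t(Y_1+\dots+Y_{k-1}+Z_{k+1}+\dots+Z_{N_3}),
$$

and let $V$ be either $tY_k$ or $tZ_k$. Denote the corresponding values of $\langle\mathrm{tr}\,e^{S+V}\rangle$ by $\Phi_Y$ and $\Phi_Z$. They are finite by independence and Eq. (9). The Dyson series is

$$
\mathrm{tr}\,e^{S+V}=\sum_{j\ge0}\int\mathrm{tr}\big(e^{s_0S}Ve^{s_1S}\cdots Ve^{s_jS}\big)\,ds, \tag{11}
$$

where the $j$th integral runs over the simplex $s_i\ge0$, $s_0+\dots+s_j=1$, of volume $1/j!$.

The terms $j\le2$ are at most quadratic in $V$, which is independent of $S$. Since means and covariances match, they contribute equally to $\Phi_Y$ and $\Phi_Z$. By Hölder's inequality the $j$th integrand has modulus at most

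$$
\|V\|^j\prod_i\|e^{s_iS}\|_{1/s_i}=\|V\|^j\,\mathrm{tr}\,e^S.
$$

Summing over $j\ge3$ and using Eq. (9) gives

$$
|\Phi_Y-\Phi_Z|\le\delta\,\langle\mathrm{tr}\,e^S\rangle,\qquad 
\delta=\sum_{V=tY_k,\,tZ_k}\big\langle\|V\|^3e^{\|V\|}\big\rangle\le C r^3|t|^3. \tag{12}
$$

As $V$ is centered, Jensen's inequality shows that $\Phi_Y$ and $\Phi_Z$ are both at least $\langle\mathrm{tr}\,e^S\rangle$. Therefore $|\log\Phi_Y-\log\Phi_Z|\le\delta$. The $N_3$ steps telescope, and $N_3r^3=(N_2/N_1)\,r$. ∎

Equation (10) controls a *relative* error. It can therefore be used both at fixed $t$, which determines the density of states, and at $t$ of order $\log N$, which detects a single outlying eigenvalue.

### D. The shifted semicircle

Fix $t$. Wigner's law gives $\langle\tau e^{tG}\rangle\to\int e^{tx}d\sigma$, with uniform integrability supplied by Eq. (5). By Eq. (10), $\langle\tau e^{tK}\rangle$ has the same limit. The continuity theorem for moment generating functions shows that the mean eigenvalue distribution of $K$ tends weakly to $\sigma$.

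The cases $t=\pm1$ bound its tails by $Ce^{-|x|}$. By dominated convergence, the difference between its distribution function and that of $\sigma$ tends to zero in $L^1(\mathbb R)$. Integration by parts then gives $\langle\tau f(K)\rangle-\int f\,d\sigma\to0$, uniformly over 1-Lipschitz $f$.

The same holds for $H$. Indeed $\|\rho_{12}^{T_2}\|_2\le1$ and $\mathrm{Var}\,w=\alpha M$, so Eqs. (4) and (7) give

$$
\langle|\tau f(K)-\tau f(H)|\rangle\le\sqrt{\alpha/N}.
$$

Finally, regard $\psi$ as an $N\times N_3$ matrix $\Psi$, so that $\rho_{12}=\Psi\Psi^\dagger$ and $\|\Psi\|\le1$. For two unit vectors it follows that $\|\rho_{12}-\rho_{12}'\|_2\le2|\psi-\psi'|$. By Eq. (4), $\tau f(H)$ is a $2\sqrt{M/N}$-Lipschitz function of $\psi$. Lévy's lemma places it within $\epsilon/2$ of its mean, except with probability at most $2e^{-cN\epsilon^2}$. This proves (a). ∎

### E. The third moment

At finite dimensions the density is skewed. The skewness is governed by the following result of [4], valid for all $N_1,N_2,N_3\ge1$ and written here for both fields at once:

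$$
\big\langle\mathrm{tr}(\rho_{12}^{T_2})^3\big\rangle=
\frac{N_1^2+N_2^2+N_3^2+3M+3(\alpha-1)(N_1+N_2+N_3)}{(M+\alpha)(M+2\alpha)}. \tag{13}
$$

It is obtained there by a case analysis of coinciding indices. It can also be obtained by listing Wick pairings, six in the complex case (as in the general formula of [7]) and fifteen in the real case. Appendix B derives it from the slices without either enumeration. It is not needed for the Theorem.

## III. Entanglement

### A. Average log-negativity

By Eq. (1), $E_{LN}=\log U$ with $U=\tau|I+\tilde RH/2|$. The symmetry of $\sigma$ gives

$$
\int\Big|1+\frac{Rx}{2}\Big|\,d\sigma=\frac4\pi\int_0^1\max(1,Ry)\sqrt{1-y^2}\,dy. \tag{14}
$$

This equals $1$ for $R\le1$. For $R>1$, splitting the integral at $a=1/R$ gives

$$
\frac2\pi\Big(\sin^{-1}a+a\sqrt{1-a^2}\Big)+\frac{4R}{3\pi}(1-a^2)^{3/2},
$$

which is Eq. (2). Thus Eq. (14) equals $\Lambda(R)$, and it shows that $\max\{1,4R/(3\pi)\}\le\Lambda(R)\le1+R$.

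Write $\Lambda=\Lambda(\tilde R)$. The function $f(x)=|1+\tilde Rx/2|/(2\Lambda)$ is 1-Lipschitz whatever the value of $\tilde R$. For fixed $0<\epsilon<1/4$, part (a) therefore gives, eventually,

$$
\mathrm{Prob}\big(|U/\Lambda-1|>2\epsilon\big)\le2e^{-cN\epsilon^2}.
$$

One always has $1\le U\le\sqrt N\|\rho_{12}^{T_2}\|_2\le\sqrt N$ and $1\le\Lambda\le1+2\sqrt N$. Hence

$$
\langle|\log(U/\Lambda)|\rangle\le4\epsilon+2e^{-cN\epsilon^2}\log(1+2\sqrt N).
$$

Letting $N\to\infty$ and then $\epsilon\to0$ proves (b). ∎

No bound on $\tilde R$ was used. If $\tilde R\to\infty$ while $r\to0$, the result is the formula of [4] for the deep NPT regime,

$$
\langle E_{LN}\rangle=\log\Big(\frac{8}{3\pi}\sqrt{\frac{N_1N_2}{N_3}}\Big)+o(1).
$$

### B. Extreme eigenvalues and the transition

The functions $f_\pm(x)=\max(0,\pm x-2+\epsilon)$ have positive integrals against $\sigma$. By (a), $H$ has an eigenvalue above $2-\epsilon$ and one below $-2+\epsilon$, except with probability exponentially small in $N$. This step needs only $r\to0$.

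Outliers are excluded by the usual Chernoff bound for a trace exponential [21]. Equation (7) shows that $H$ is the average of $K$ over $w$ at fixed $\psi$, so $\langle\mathrm{tr}\,e^{\pm tH}\rangle\le\langle\mathrm{tr}\,e^{\pm tK}\rangle$ by Jensen's inequality. For $0<t\le c_0/r$, Eqs. (10) and (5) give

$$
\begin{aligned}
\mathrm{Prob}(\|H\|>2+\epsilon)&\le e^{-t(2+\epsilon)}\big\langle\mathrm{tr}\,e^{tK}+\mathrm{tr}\,e^{-tK}\big\rangle\\
&\le2N\exp\Big[-t\Big(2+\epsilon-\langle\|G\|\rangle-\frac tN-Crt^2\Big)\Big].
\end{aligned}
$$

Take $t=2(p+1)\epsilon^{-1}\log N$. If $r\log^2N\to0$, this value is eventually admissible and the expression in round brackets tends to $\epsilon$. The probability is then eventually at most $2N^{-p}$, which proves (c).

By Eq. (1), the state is NPT exactly when $H$ has an eigenvalue below $-2/\tilde R$. If $\liminf\tilde R>1$, the first paragraph provides such an eigenvalue. If $\limsup\tilde R<1$ and $r\log^2N\to0$, part (c) excludes it. This proves (d). ∎

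The exceptional probabilities in (a) and (c) are summable when the sequence is indexed by $N_1$. The almost sure convergence stated in [6,7] therefore follows as well.

## IV. Summary and conclusions

Up to normalization, the partial transpose of a random reduced state is a sum of $N_3$ independent matrices. After centering and scaling, each has exactly the covariance of a GUE or GOE summand, and has norm of order at most $r$. Exchanging them for Gaussian matrices changes the logarithm of the average trace exponential by $O(r|t|^3)$. For large $N$ and small $r$ this one estimate gives the semicircle and the log-negativity predicted in [4]. When $r\log^2N$ is also small, it gives the spectral edges and the transition.

The Tracy–Widom statistics at $\tilde R=1$, which are supported in [4] by the model and by numerical evidence, are not established here. They concern $t$ of order $N^{2/3}$, beyond the range of Eq. (10). The pure case $N_3=1$, where the density is not a semicircle, also lies outside the Theorem.

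## Appendix A: Subsystems of very different sizes

In this appendix the constant $\delta$ in Eq. (12) is replaced by $Cr|t|^3/N_3$, which gives Eq. (10) as stated. In place of Hölder's inequality one uses

$$
\big|\mathrm{tr}(Ve^{s_1S}\cdots Ve^{s_jS})\big|\le\|V\|^{j-2}\,\mathrm{tr}(V^2e^S), \tag{A1}
$$

valid for Hermitian $S,V$, for $j\ge2$, and for $s_i\ge0$ with $\sum s_i=1$. Trace inequalities of this kind, and their proof by interpolation, appear in Sec. 5 of [14].

To prove it, let $F(z)=\mathrm{tr}(Ve^{z_1S}\cdots Ve^{z_jS})$ and $m(s)=\sup_{v\in\mathbb R^j}|F(s+iv)|$. For real vectors $s,s',v$, the function

$$
\zeta\mapsto F\big((1-\zeta)s+\zeta s'+iv\big)
$$

is entire and is bounded on the strip $0\le\mathrm{Re}\,\zeta\le1$. On the two edges its modulus is at most $m(s)$ and $m(s')$. By the three-lines theorem, $m\le\max\{m(s),m(s')\}$ on the segment from $s$ to $s'$.

It is therefore enough to bound $m$ at the vertices of the simplex, and by cyclicity at $(0,\dots,0,1)$. There $F=\mathrm{tr}(e^{S/2}V\,B\,Ve^{S/2}W)$, with $W$ unitary and $\|B\|\le\|V\|^{j-2}$. The Cauchy–Schwarz inequality bounds this by $\|V\|^{j-2}\|Ve^{S/2}\|_2^2$, which is Eq. (A1).

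Now merge $s_0$ with $s_j$ in Eq. (11). The terms $j\ge3$ total at most $\|V\|e^{\|V\|}\mathrm{tr}(V^2e^S)$ in modulus. The law of $V$ is invariant under conjugation by $O_1\otimes O_2$ for real orthogonal $O_1,O_2$, because this operation commutes with the PT. Such products span all matrices, so $\langle\|V\|e^{\|V\|}V^2\rangle$ is a multiple of $I$. The first inequality in Eq. (12) thus holds with

$$
\delta=\sum_{V=tY_k,\,tZ_k}\big\langle\|V\|e^{\|V\|}\,\tau V^2\big\rangle .
$$

By Eq. (9), $\|V\|e^{\|V\|}$ has root mean square at most $Cr|t|$. Also

$$
\tau Y_k^2\le\frac{|g_k|^4+N}{NM},\qquad \tau Z_k^2\le\frac{\|G_k\|^2}{N_3}.
$$

Both have root mean square at most $C/N_3$, since $\langle|g_k|^8\rangle\le CN^4$ and $\langle\|G_k\|^4\rangle\le C$. The Cauchy–Schwarz inequality gives $\delta\le Cr|t|^3/N_3$. ∎

## Appendix B: The exact third moment from the slices

No ordering of the dimensions is assumed here. With $m$ read modulo 3 and all indices summed, the definition of the PT gives

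$$
\begin{aligned}
\mathrm{tr}(\rho_{12}^{T_2})^3&=\sum\prod_m\psi_{i_ma_mk_m}\prod_m\overline\psi_{i_{m+1}a_{m+2}k_m},\\
\mathrm{tr}(\rho_{23}^{T_3})^3&=\sum\prod_m\psi_{i_ma_mk_m}\prod_m\overline\psi_{i_ma_{m+1}k_{m+2}}.
\end{aligned}
$$

Replacing $m$ by $m+1$ in the last product shows that the two are equal. This is the symmetry of the Kempe invariant noted in [4]. It follows that

$$
J(N_1,N_2,N_3)=(M+\alpha)(M+2\alpha)\big\langle\mathrm{tr}(\rho_{12}^{T_2})^3\big\rangle
$$

is unchanged by cyclic permutations of its arguments.

By Eq. (6) and the independence of $w$ and $\psi$, one has $J=M^{-1}\langle\mathrm{tr}(\sum_kQ_k)^3\rangle$. The $Q_k$ are independent, with $\langle Q_k\rangle=I$ and $\langle\mathrm{tr}\,Q_k^2\rangle=\langle|g_k|^4\rangle=N(N+\alpha)$. Expanding the cube gives

$$
J=\langle\tau Q_1^3\rangle+3(N_3-1)(N+\alpha)+(N_3-1)(N_3-2).
$$

The first term does not involve $N_3$ and need not be evaluated. The part of $J$ that depends on $N_3$ is $N_3^2+3M+3(\alpha-1)N_3$, exactly as in the numerator $P$ of Eq. (13).

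Thus $J-P$ does not depend on $N_3$, and by cyclic symmetry it does not depend on $N_1$ or $N_2$ either. When all three dimensions are one, $\rho_{12}=1$, so $J=(1+\alpha)(1+2\alpha)$, while $P=9\alpha-3$. Both equal $6$ for $\alpha=1$ and $15$ for $\alpha=2$. Hence $J=P$, which is Eq. (13). ∎
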